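\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\title{Note on finding a defective edge in two, three and four stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many group tests beyond $\log_2m$ are needed to find one defective edge in a graph with $m$ edges when the number of stages is fixed. For deterministic algorithms, worst-case graphs and large $m$, the excess is $\Theta(\log m)$ with two stages, $\Theta(\log\log\log m)$ with three stages, and less than $4$ with four stages.
\end{abstract}

\section*{Introduction}
In group testing on a graph $G$, one unknown edge is defective. A test is a set of vertices, and it tells us whether this set meets the defective edge. The complete graph gives Dorfman's problem~\cite{dorfman} with two defectives. An $s$-stage algorithm performs its tests in at most $s$ batches. The tests of a batch, and their number, may depend on the outcomes of earlier batches. All algorithms here are deterministic and must always find the edge.

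Let $T_s(G)$ be the least worst-case number of tests of an $s$-stage algorithm, and let $T_s(m)$ be the maximum of $T_s(G)$ over graphs with at most $m$ edges. Logarithms are binary, so counting gives $T_s(m)\geq\log m$.

With unrestricted adaptivity, $\lceil\log m\rceil+1$ tests suffice for every graph. This was proved by Damaschke~\cite{damaschke} and extended to hypergraphs by Triesch~\cite{triesch}. For one stage, Gonen, Langberg and Sprintson~\cite{gonen} obtained $T_1(m)=O(\log m)$. De Bonis~\cite{debonis} studied few-stage algorithms for hypergraphs, up to constant factors. For complete graphs, $(1+o(1))\log m$ tests were achieved with four stages in~\cite{dvps} and with two stages in~\cite{v19}. For arbitrary graphs, Vorobyev~\cite{v22} proved that $T_3(m)=(1+o(1))\log m$. The excess over $\log m$ in that proof has order $\log m/\log\log m$.

This leaves the question of how many stages it takes to get a bounded excess, as in the adaptive case, and what is lost with fewer. We prove that, for large $m$,
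\begin{align*}
T_2(m)&=\log m+\Theta(\log m),\\
T_3(m)&=\log m+\Theta(\log\log\log m),\\
T_4(m)&\leq\lceil\log m\rceil+3.
\end{align*}
Thus the three stages of~\cite{v22} cannot be reduced to two, and a bounded excess takes exactly four stages. Both lower bounds hold already for bipartite graphs. We do not determine the constant in front of the triple logarithm; our bounds place it between $1/1000$ and $1$.

The triple logarithm arises as follows. Suppose that one endpoint $u$ has a large degree and the other has a small one. If $\log(2m/\deg u)$ is known within a factor $1.1$, two more stages finish the search with a bounded excess. There are $O(\log\log m)$ such ranges, and the first stage can name the right one. Conversely, we construct a graph on which a much shorter first stage confuses three distant ranges, which the other two stages cannot repair. On the same graph, a fixed fraction of the first stage is wasted in the worst case.

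\section*{2-stage algorithms for two classes of graphs}
Throughout, $L=\log m$, the number $m$ is sufficiently large, and isolated vertices are ignored. A stage with $t$ tests assigns a column $x_v\in\{0,1\}^t$ to each vertex, and the edge $uv$ produces the outcome $x_u\vee x_v$. We often use the following observation. If a set contains exactly one endpoint of the defective edge, and its vertices carry labels from a list of size $N$, then $\lceil\log N\rceil$ parallel tests reveal the label of that endpoint.

The column density below, the exponent $0.57$, and the idea of excluding large stars and matchings come from~\cite{v19,v22}. Put $w=1-\sqrt2/2$. A column of length $t$ is \emph{typical} if its weight is within $t^{2/3}$ of $wt$. A \emph{random column} consists of independent Bernoulli$(w)$ entries, conditioned on being typical.

\begin{proposition}\label{p:col}
Let $t$ be large and $\theta=2^{-0.57t}$. For independent random columns $x,x'$, a fixed typical column $a$ and any $y\in\{0,1\}^t$,
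$$
\Pr(x\vee x'=y)\leq1.1\cdot2^{-t},\qquad \Pr(a\vee x=y)\leq\theta.
$$
\end{proposition}
\begin{proof}
Without the conditioning, $x\vee x'$ is uniform, since $(1-w)^2=1/2$. The conditioning event has probability $1-o(1)$, which gives the first bound. The equation $a\vee x=y$ determines $x$ outside the support of $a$, so it has at most $2^{wt+o(t)}$ solutions. Each has probability at most $2^{-h(w)t+o(t)}$, where $h$ is the binary entropy. Finally, $h(w)-w>0.579$.
\end{proof}

For the first class of graphs we make the random stage slightly shorter than in~\cite{v22}. What remains is almost a matching, and it can be searched with almost no loss.

\begin{proposition}\label{p:low}
If $G$ has at most $m$ edges and all its degrees are at most $m^{0.55}$, then $T_2(G)\leq\lceil L\rceil+1$.
\end{proposition}
\begin{proof}
Put $t=\lceil0.99L\rceil$, $\Delta=m^{0.55}$ and $\mu=m2^{-t}$. Then $\Delta\theta\leq m^{-0.014}$ and $m^{0.01}/2\leq\mu\leq m^{0.01}$. Give the vertices independent random columns, and let $G_y$ consist of the edges with outcome $y$. For a fixed $y$, consider three events.

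(a) \emph{$G_y$ has a vertex of degree at least $200$.} Conditioning on the column of this vertex bounds the probability by $2m(\Delta\theta)^{200}\leq2m^{-1.8}$.

(b) \emph{$G_y$ has $300$ vertex-disjoint paths with two edges each.} The graph $G$ has at most $m\Delta$ such paths, and each lies in $G_y$ with probability at most $1.1\cdot2^{-t}\theta$. So the probability is at most $(1.1\mu\Delta\theta)^{300}=O(m^{-1.2})$.

(c) \emph{$G_y$ has a matching with at least $1.5\mu$ edges.} Let $k=\lfloor0.3\mu\rfloor$. Such a matching contains at least $(1.2\mu)^k$ ordered $k$-tuples of disjoint edges. The expected number of these tuples in $G_y$ is at most $(1.1\mu)^k$. So the probability is at most $(11/12)^k$.

All three probabilities are $o(1/m)$, and $2^t\leq m$. Hence some choice of columns avoids all three events for every $y$. This choice is our first stage.

Let $y$ be its outcome, and let $S$ be the vertex set of a maximal family of disjoint two-edge paths in $G_y$. Every vertex in a component with more than one edge lies on a two-edge path, and so is within distance $2$ of $S$. As (a) and (b) do not occur, there are $O(1)$ such vertices. The rest of $G_y$ consists of fewer than $1.5\mu$ isolated edges.

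The second stage has $t'=\lceil L\rceil+1-t$ tests. Give distinct columns of weight one to the $O(1)$ vertices above. Give each isolated edge its own column of weight at least $3$, and use it for both endpoints. There are enough columns, because $2^{t'}\geq2\mu$ and only $O(L^2)$ columns have weight at most $2$. Now all edges of $G_y$ have distinct outcomes.
\end{proof}

In the second class one side is small, and its degrees may be very large. The useful feature is that they need not be nearly equal.

\begin{proposition}\label{p:bip}
Let $G$ be a bipartite graph with sides $A,B$ and at most $m$ edges. Suppose that $|A|\leq n\leq\sqrt m$ and $\deg u\leq2mn^{-0.9}$ for all $u\in A$. Then $T_2(G)\leq L+O(1)$, with an absolute constant.
\end{proposition}
\begin{proof}
One stage with $\lceil\log|A|\rceil+\lceil\log|B|\rceil$ tests finds the edge, and $|B|\leq m$. So we may assume that $n$ exceeds any given constant.

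We first split $B$ into parts. The Beck--Fiala theorem~\cite{beck} states that if every element lies in at most $n$ sets of a family, then the elements can be given signs $\pm1$ so that the sum over each set is at most $2n$ in absolute value. Apply it to the neighborhoods of the vertices of $A$. It divides any subset of $B$ in two, so that a vertex with $d$ neighbors in the subset has at most $d/2+n$ neighbors in each part.

Repeat this division to depth $b=\lfloor\log(m/n^2)\rfloor$. We get $2^b$ parts $B_z$, and in each of them a vertex $u\in A$ has at most $d_u=2^{-b}\deg u+2n$ neighbors. Since $m2^{-b}<2n^2$,
$$
\sum_{u\in A}d_u\leq4n^2,\qquad d_u\leq6n^{1.1}.
$$
Put $t=\lceil1.98\log n\rceil$ and $\mu=n^22^{-t}$. Then
$$
2^t\leq n^2,\qquad \mu\geq n^{0.02}/2,\qquad n\theta\leq n^{-0.1},\qquad d_u\theta\leq n^{-0.02}.
$$
We will use the Chernoff bound in this form: a sum of independent variables with values in $[0,D]$ and total mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/(3D)}$.

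Write $f(a,y)=\Pr(a\vee x=y)$, where $x$ is a random column of length $t$. Give the vertices of $A$ independent random columns. With positive probability:

(a) for all typical $a$ and all $y$, fewer than $200$ vertices $u\in A$ satisfy $x_u\vee a=y$;

(b) for all $y$, we have $\sum_u d_uf(x_u,y)\leq10\mu$.

\noindent Indeed, (a) fails with probability at most $n^4(n\theta)^{200}=o(1)$. The terms in (b) lie in $[0,1]$ and have total mean at most $4.4\mu$, so (b) fails with probability at most $n^2e^{-5\mu/3}=o(1)$. Fix such columns on $A$.

Now treat each part $B_z$ separately; no union bound over $z$ is needed. Give its vertices independent random columns, and let $G_{z,y}$ consist of the edges between $A$ and $B_z$ with outcome $y$. By (a), the vertices of $B_z$ have degrees below $200$ in $G_{z,y}$. The same holds for all vertices of $A$ and all $y$, except with probability at most $n^3(n^{-0.02})^{200}=1/n$. The number of edges of $G_{z,y}$ is a sum, over $v\in B_z$, of independent variables in $[0,200]$. By (b) its mean is at most $10\mu$. It exceeds $20\mu$ for some $y$ with probability at most $n^2e^{-\mu/60}=o(1)$. So we can fix the columns on $B_z$ so that every $G_{z,y}$ has at most $20\mu$ edges and all degrees below $200$.

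The first stage uses $b$ tests inside $B$ to find $z$, together with the $t$ tests just constructed. It leaves one graph $G_{z,y}$. Color $A$ greedily with $200^2<2^{16}$ colors, so that vertices with a common neighbor in $G_{z,y}$ get different colors. The second stage finds the endpoint in $B$ with $\lceil\log(20\mu)\rceil$ tests, and the color of the endpoint in $A$ with $16$ tests. This determines the edge. The total is $b+t+\log\mu+O(1)\leq L+O(1)$.
\end{proof}

\section*{4-stage algorithm}
Call a vertex \emph{heavy} if its degree exceeds $m^{0.55}$, and \emph{light} otherwise. There are at most $2m^{0.45}$ heavy vertices. Thus Proposition~\ref{p:low} applies both to the subgraph induced by the light vertices and to the subgraph induced by the heavy ones. For the remaining edges we group vertices by degree, as in~\cite{v22}, but now we balance the groups so that finding the right one wastes almost nothing.

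\begin{theorem}
For all sufficiently large $m$, we have $T_4(m)\leq\lceil\log m\rceil+3$.
\end{theorem}
\begin{proof}
In the first stage, test the set of heavy vertices and the set of light vertices. If only one test is positive, finish by Proposition~\ref{p:low}.

Otherwise exactly one endpoint is light. For a light vertex $v$ with $d(v)\geq1$ heavy neighbors, put $j(v)=\lceil\log d(v)\rceil$. We have $2^{j(v)}\leq2d(v)-1$ and $d(v)\leq2m^{0.45}$. Therefore
$$
\sum_v2^{j(v)}\leq\Bigl(2-\frac1{2m^{0.45}}\Bigr)\sum_vd(v)\leq2m-\frac{m^{0.55}}2.
$$
Let $c=\lceil L/2\rceil$, so that $j(v)\leq c$. For each $j$, divide the vertices with $j(v)=j$ into groups of size $2^{c-j}$, with at most one smaller group. The number of groups is at most
$$
2^{-c}\Bigl(2m-\frac{m^{0.55}}2\Bigr)+c+1\leq2^{\lceil L\rceil+1-c}.
$$
The second stage finds the group of the light endpoint, and hence $j$, with $\lceil L\rceil+1-c$ tests. The third finds this endpoint with $c-j$ tests, and the fourth finds its heavy neighbor with $j$ tests. With the first stage, this makes $\lceil L\rceil+3$ tests.
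\end{proof}

\section*{3-stage algorithm}
\begin{theorem}
As $m\to\infty$, we have $T_3(m)\leq\log m+\log\log\log m+O(1)$.
\end{theorem}
\begin{proof}
Put a heavy vertex $u$ in class $i\geq0$ if
$$
1.1^i\leq\log\frac{2m}{\deg u}<1.1^{i+1}.
$$
There are $O(\log L)$ classes. The first stage tests the set of heavy vertices and the set of light vertices. It also contains $\log\log L+O(1)$ tests on the heavy vertices, given by the binary digits of their class numbers.

If the endpoints are both heavy or both light, finish by Proposition~\ref{p:low}. Otherwise we learn the class $i$ of the heavy endpoint. Let $A$ be this class, and define $n$ by $\log n=1.1^{i+1}$. Every $u\in A$ satisfies
$$
2m/n<\deg u\leq2mn^{-1/1.1}\leq2mn^{-0.9}.
$$
The first inequality gives $|A|\leq n$. Since $u$ is heavy, the second gives $n\leq(2m^{0.45})^{1.1}\leq\sqrt m$. So Proposition~\ref{p:bip} applies to the edges between $A$ and the light vertices, and $L+O(1)$ further tests suffice.
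\end{proof}

\section*{Lower bound for 2 stages}
\begin{theorem}\label{t:two}
For all sufficiently large $m$, some bipartite graph $G$ with at most $m$ edges has $T_2(G)\geq(1+\frac1{1500})\log m-O(1)$.
\end{theorem}

In this section and the next we assume that $m$ is a power of $2$, which changes the bounds by $O(1)$. An algorithm \emph{has excess $r$} if it never uses more than $L+r$ tests. The following three propositions serve both lower bounds. We write $H$ for the Shannon entropy.

\begin{proposition}\label{p:ent}
Consider an algorithm with excess $r$. Let $F$ be a nonempty set of edges that have the same outcomes before some stage, and let this stage have $t$ tests. If $Y$ is its outcome for a uniformly random edge of $F$, then
\begin{gather}
H(Y)\geq t-r-\log(m/|F|),\label{e:ent}\\
\sum_{\tau=1}^t\bigl(\Pr(Y_\tau=0)-\tfrac12\bigr)^2\leq\tfrac12\bigl(r+\log(m/|F|)\bigr).\label{e:bias}
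\end{gather}
\end{proposition}
\begin{proof}
At most $L+r-t$ tests follow this stage, so each value of $Y$ is shared by at most $2^{L+r-t}$ edges of $F$. This gives~\eqref{e:ent}. Then~\eqref{e:bias} follows from $H(Y)\leq\sum_\tau H(Y_\tau)$ and $h(x)\leq1-2(x-1/2)^2$.
\end{proof}

\begin{proposition}\label{p:rand}
Let $A,B$ be disjoint sets of size at most $m$. Let $\varepsilon,\rho\in(0,1]$ satisfy $\varepsilon^2\rho\min(|A|,|B|)\geq12$. There is a bipartite graph with sides $A,B$ such that, for all $X\subseteq A$ and $Z\subseteq B$:
\begin{enumerate}
\item[(i)] the number of edges between $X$ and $Z$ differs from $\rho|X||Z|$ by at most $\varepsilon\rho|A||B|$;
\item[(ii)] if $|X|,|Z|\geq L^2/\rho^2$, then one stage needs more than $\log(|X||Z|)-2$ tests to distinguish the edges between $X$ and $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Include each pair independently with probability $\rho$. By assumption, $\varepsilon^2\rho|A||B|\geq6(|A|+|B|)$. By Bernstein's inequality, (i) fails with probability at most
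$$
2^{|A|+|B|}\cdot2e^{-\varepsilon^2\rho|A||B|/3}\leq2e^{-|A|-|B|}<1/2.
$$

For (ii), fix sizes $x,z\geq L^2/\rho^2$. It suffices to consider $t=\lfloor\log(xz)\rfloor-2\leq2L$ tests. There are at most $m^{3(x+z)}$ ways to choose $X$, $Z$ and their columns. For each choice, the $xz$ pairs in $X\times Z$ have at most $xz/4$ different outcomes. So we can form at least $xz/4$ couples of pairs with equal outcomes, using each pair at most once. The edges are distinguished only if no couple consists of two edges. This has probability at most
$$
(1-\rho^2)^{xz/4}\leq e^{-L^2(x+z)/8}.
$$
The sum of $(m^3e^{-L^2/8})^{x+z}$ over all $x,z\geq1$ is $o(1)$.
\end{proof}

\begin{proposition}\label{p:short}
There is a bipartite graph $G_0$ with at most $m/2$ edges that has the following property. On any graph containing $G_0$, an algorithm with excess $r$ has at most $150(r+19)$ tests in its first stage.
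\end{proposition}
\begin{proof}
Take the graph of Proposition~\ref{p:rand} with $|A|=|B|=n=2^{-19}m$, $\rho=2^{17}/n$ and $\varepsilon=0.01$. Let $F_1$ be its edge set. Add two new vertices, and join one to all of $A$ and the other to all of $B$. Call these stars $F_2$ and $F_3$. Each $F_i$ has at least $n$ edges, and together they have at most $1.01m/4+2n\leq m/2$ edges.

We claim that for every test there is an $F_i$ on which the fraction of negative outcomes is outside $[0.4,0.6]$. This is clear if the test contains the center of a star, or misses more than $0.6n$ vertices of $A$ or of $B$. Otherwise, by (i), the fraction on $F_1$ is at most $0.37/0.99<0.4$.

If the first stage has $t$ tests, then adding~\eqref{e:bias} for the three sets gives $0.01t\leq\frac32(r+19)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Take the graph of Proposition~\ref{p:rand} with $|A|=|B|=\lceil m^{0.6}\rceil$, $\rho=m/(4|A|^2)$ and $\varepsilon=1$. It has at most $m/2$ edges. Let $G$ be its disjoint union with $G_0$.

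Suppose that the first stage has $t$ tests. If $t\geq0.1L$, the excess is at least $L/1500-19$ by Proposition~\ref{p:short}. Otherwise choose $X\subseteq A$ and $Z\subseteq B$, each with a constant first-stage column, such that
$$
|X|,|Z|\geq m^{0.6}2^{-t}\geq m^{0.5}\geq L^2/\rho^2.
$$
All edges between $X$ and $Z$ have the same first outcome. After this outcome, by (ii), the total number of tests exceeds $t+(1.2L-2t-2)\geq1.1L-2$.
\end{proof}

\section*{Lower bound for 3 stages}
\begin{theorem}
For all sufficiently large $m$, some bipartite graph $G$ with at most $m$ edges has $T_3(G)\geq\log m+\frac1{1000}\log\log\log m-O(1)$.
\end{theorem}
\begin{proof}
Put
$$
K=\lfloor\sqrt{\log L}\rfloor,\qquad a_g=10\lceil L^{2/3}\rceil\lceil\log L\rceil^{2g}\quad(1\leq g\leq K).
$$
Then $L^{2/3}\leq a_g\leq L^{2/3+o(1)}$ and $a_{g+1}\geq a_g\log^2L$. Take disjoint sets $A_g,B_g$ with
$$
|A_g|=2^{a_g},\qquad|B_g|=2^{L-0.9a_g}.
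$$
Let $M=m/(4K^2)$. For all $f\leq g$, join $A_g$ to $B_f$ by the graph of Proposition~\ref{p:rand} with
$$
\varepsilon=L^{-2},\qquad\rho_{gf}=\frac M{|A_g||B_f|}=\frac{2^{0.9a_f-a_g}}{4K^2}.
$$
The proposition applies, since $|A_g|\leq|B_f|$ and $\rho_{gf}|A_g|=2^{0.9a_f}/(4K^2)\geq12L^4$. These graphs have at most $2MK^2=m/2$ edges in total. Add a disjoint copy of $G_0$ to obtain $G$.

Suppose that a 3-stage algorithm for $G$ has excess $r=\frac1{500}\log K$. Since $\log K=\frac12\log\log L-o(1)$, it is enough to reach a contradiction.

\medskip
\emph{The first stage confuses three indices.}
By Proposition~\ref{p:short}, it has at most $\frac13\log K$ tests, and so at most $K^{1/3}$ different columns. Choose sets $A'_g\subseteq A_g$ and $B'_g\subseteq B_g$, each with a constant first-stage column and each containing at least a $1/K$ fraction of the vertices. The pair of these two columns takes at most $K^{2/3}<K/2$ values. Hence it is the same for three indices $i<j<k$.

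For $f\leq g$ in $\{i,j,k\}$, let $F_{gf}$ be the set of edges between $A'_g$ and $B'_f$. All these edges have the same first outcome, so they lead to the same second stage. Let this stage have $t$ tests; clearly $t<2L$. From now on, columns refer to this stage.

We have $\rho_{gf}|A'_g||B'_f|\geq M/K^2$, while the error in (i) is at most $M/L^2$. It follows that $|F_{gf}|\geq m/(8K^4)$. It also follows that, for $X\subseteq A'_g$, $Z\subseteq B'_f$ and a uniformly random edge $uv\in F_{gf}$,
\begin{equation}\label{e:prod}
\left|\Pr(u\in X,\ v\in Z)-\frac{|X||Z|}{|A'_g||B'_f|}\right|\leq\frac1L.
\end{equation}
Put $\eta=r+\log(8K^4)=O(\log K)$.

\medskip
\emph{The columns on $A'_j$ and $A'_k$ are sparse.}
Let $p_{g\tau}$ be the fraction of $A'_g$ in test $\tau$, and let $q_\tau$ be the fraction of $B'_i$ in it. Consider a random edge $uv\in F_{ii}$, with $u\in A'_i$, and its outcome $Y$. Every test that contains $u$ is positive. So by~\eqref{e:ent} and~\eqref{e:prod},
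$$
t-\eta\leq H(Y)\leq H(u)+\sum_\tau H(Y_\tau\mid u)\leq a_i+\sum_\tau(1-p_{i\tau})+2.
$$
Thus $\sum_\tau p_{i\tau}\leq(1+o(1))a_i$.

The edges to $B'_i$ carry this bound over to the other two sets. For $g\in\{i,j,k\}$, put
$$
\delta_{g\tau}=(1-p_{g\tau})(1-q_\tau)-\tfrac12.
$$
Apply~\eqref{e:bias} to $F_{gi}$. Together with~\eqref{e:prod} and the Cauchy--Schwarz inequality, it gives
$$
\sum_\tau|\delta_{g\tau}|\leq\sqrt{L\eta}+2=o(a_i).
$$
By the definition of $\delta_{g\tau}$,
$$
1-q_\tau\geq\tfrac12-|\delta_{g\tau}|,\qquad(p_{g\tau}-p_{i\tau})(1-q_\tau)=\delta_{i\tau}-\delta_{g\tau}.
$$
Therefore
$$
\tfrac12p_{g\tau}\leq p_{g\tau}(1-q_\tau)+|\delta_{g\tau}|\leq p_{i\tau}+|\delta_{i\tau}|+2|\delta_{g\tau}|.
$$
Summing over $\tau$ shows that the average weight of a column on $A'_g$ is at most $3a_i$. Let $A^*_g\subseteq A'_g$ consist of the vertices whose columns have weight at most $6a_i$. Then $|A^*_g|\geq|A'_g|/2$. The number of different columns on $A^*_g$ is at most
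\begin{equation}\label{e:few}
(t+1)^{6a_i}\leq(2L)^{6a_i}\leq2^{0.01a_j},
\end{equation}
because $a_j\geq a_i\log^2L$.

\medskip
\emph{The index $k$ makes the second stage short.}
By~\eqref{e:prod}, at least a quarter of the edges of $F_{kk}$ meet $A^*_k$. By~\eqref{e:few}, they have at most $2^{0.01a_j}|B_k|$ different outcomes. Applying~\eqref{e:ent} to these edges gives
$$
t-\eta-2\leq0.01a_j+L-0.9a_k.
$$
Hence $t\leq L-0.8a_k$.

\medskip
\emph{The index $j$ makes the third stage long.}
Choose largest sets $X\subseteq A^*_j$ and $Z\subseteq B'_j$ on each of which the column is constant. By~\eqref{e:few} and the bound on $t$,
$$
|X|\geq\frac{2^{0.99a_j}}{2K},\qquad|Z|\geq\frac{2^{L-0.9a_j-t}}K\geq\frac{2^{0.8a_k-0.9a_j}}K\geq2^{a_j}.
$$
Both sizes exceed $L^2/\rho_{jj}^2=16K^4L^22^{0.2a_j}$. The edges between $X$ and $Z$ have the same outcomes in the first two stages, so the third stage alone must distinguish them. By (ii), the number of tests in the second and third stages together exceeds
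$$
t+\log(|X||Z|)-2\geq L+0.09a_j-2\log K-3>L+r.
$$
This is the required contradiction.
\end{proof}

\end{document}
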